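\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On discrimination between close distribution tails separated only in mean excess.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction. Main result.}

Rodionov \cite{R17} proposed a test that tells one distribution tail from another using only the largest observations, with no assumption on the maximum domain of attraction. Related procedures appear in \cite{R18}, \cite{Kogut}, \cite{Kant1}, \cite{Kant2}, \cite{R23}. In \cite{R17}, \cite{R18}, \cite{R23} consistency is derived from monotonicity of a ratio of tails or of quantile functions, and the question of optimality is raised in \cite{R18}. The lower bounds of \cite{HW}, \cite{Novak} and the optimality property of the Hill estimator found in \cite{GPZ} concern regularly varying tails. Here we keep a growth bound used in \cite{R17}, replace monotonicity by a condition on the mean excess alone, and find exactly how many order statistics are then needed. In the critical case we also find the minimax error of invariant tests. When the critical constant is large, the test of \cite{R17} is far from attaining it.

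All distribution functions below are continuous with right endpoint $+\infty$. Let $X_1,\ldots,X_n$ be i.i.d. with distribution function $F$, and let the hypothesis be $H_0:F=F_0$. Write $\overline F=1-F$, $\Lambda=-\ln\overline{F_0}$, $\Lambda_F=-\ln\overline F$ and $T_i=\Lambda(X_i)$. For a nonrandom $k=k_n$ the Hill-like statistic of \cite{R17} is
\[
R_{k,n}=\frac1k\sum_{j=1}^kZ_j,\qquad Z_j=T_{(n-j+1)}-T_{(n-k)},
\]
where $T_{(1)}\le\ldots\le T_{(n)}$. Under $H_0$, $\sqrt k(R_{k,n}-1)\xrightarrow{d}\xi\sim N(0,1)$ as $k\to\infty$.

The conditions $B(F,G)$ and $C(F,G)$ of \cite{R17} require that $\overline G/\overline F^{\,1-\varepsilon}$, respectively $\overline G/(\overline F\Lambda_F^{\varepsilon})$, be eventually nondecreasing. Let $k\to\infty$, $k/n\to0$. By Theorem 2 of \cite{R17}, $\sqrt k|R_{k,n}-1|\xrightarrow{P}\infty$ under $B(F_0,F)$ or $B(F,F_0)$. By Theorem 3 there, the same holds under $C(F_0,F)$ or $C(F,F_0)$, provided $k^{1/2-\gamma}/\ln n\to\infty$ for some $\gamma>0$ and, for some $\delta\in(0,1)$,
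\begin{equation}\label{env}
\overline F(x)\le\overline{F_0}(x)^{\delta}\quad\text{for all large }x.
\end{equation}

Let $\eta_q$ have the distribution of $\Lambda(X_1)-\Lambda(q)$ given $X_1>q$. Monotonicity serves in \cite{R17} to order $\eta_q$ stochastically against a standard exponential variable. But $R_{k,n}$ is just an empirical version of $E\eta_q$, so it is natural to ask only that $E\eta_q$ differ from $1$.

\begin{definition}
Let $a\ge0$, $\varepsilon>0$ and $\rho(s)=\varepsilon s^{-a}$. We say that $F$ satisfies the condition $M_{a,\varepsilon}$ if
\[
|E\eta_q-1|\ge\rho(\Lambda_F(q))\quad\text{for all large }q.
\]
\end{definition}

Fix $a,\varepsilon,\delta$; if $a=0$, assume $\delta(1+\varepsilon)<1$. Let $\Theta$ be the class of all $F$ satisfying $M_{a,\varepsilon}$ and \eqref{env}. The point from which these conditions hold may depend on $F$. By Lemma \ref{L3} below, $\Theta$ splits into $\Theta^+$ and $\Theta^-$ according to the eventual sign of $E\eta_q-1$. By the same lemma, $B$ implies $M_{0,\varepsilon}$, and $C$ with \eqref{env} implies $M_{1,\varepsilon'}$ for some $\varepsilon'>0$. This is the passage from the hazard rate order to the mean residual life order, see \cite{SS}. It enlarges the class: the tail $\overline F=\overline{F_0}\cdot(\Lambda+\sin2\Lambda)$ satisfies $M_{1,1/10}$, although $\overline F/\overline{F_0}$ is not eventually monotone.

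\begin{definition}\label{D2}
Fix $\alpha\in(0,1)$. A test is a sequence of rejection probabilities $\varphi_n(X_{(n-k)},\ldots,X_{(n)})$ with $\limsup E_{F_0}\varphi_n\le\alpha$. It is invariant if it depends on the data only through $Z_1,\ldots,Z_k$. It is consistent on a class if $E_F\varphi_n\to1$ for each $F$ of the class.
\end{definition}

For Pareto $F_0$, invariance amounts to independence of the unit of measurement. The first result shows that $R_{k,n}$ needs no more order statistics than any other invariant statistic.

\begin{theorem}\label{T1}
Let $k\to\infty$, $k/n\to0$.
\begin{enumerate}
\item[\bf (i)] The following are equivalent:

(a) $\sqrt k|R_{k,n}-1|\xrightarrow{P}\infty$ for each $F\in\Theta$;

(b) some invariant test is consistent on $\Theta$;

(c) $k/(\ln n)^{\max(1+a,\,2a)}\to\infty$.

\item[\bf (ii)] $\sqrt k(R_{k,n}-1)\xrightarrow{P}+\infty$ for each $F\in\Theta^+$ if and only if $k/(\ln n)^{1+2a}\to\infty$. If $k/\ln n\to\infty$ and $k/(\ln n)^{1+2a}\to0$, then $\limsup P(R_{k,n}<1)\ge1/2$ for some $F\in\Theta^+$.
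\end{enumerate}
\end{theorem}

Taking $a=1$, we see that Theorem 3 (i) of \cite{R17} holds without monotonicity and under the weaker requirement $k/\ln^2n\to\infty$. Theorem 2 of \cite{R17} does not extend in this way: for $a=0$ one needs $k/\ln n\to\infty$, even under \eqref{env}. The sign of $R_{k,n}-1$, which is used in \cite{R18} to choose between lighter and heavier tails, is more fragile. For $a=1$ and $\ln^2n\ll k\ll\ln^3n$ the hypothesis is rejected with probability tending to one, yet along a subsequence the sign can be wrong half of the time.

The two exponents in (c) coincide exactly when $a=1$. At the threshold the minimax error then has both a Gaussian and a Poisson factor. Put $\nu=\delta/(1-\delta)$ and, for $\kappa>0$,
\[
w(\mu)=\begin{cases}e^{-\nu\kappa(\kappa\varepsilon-\mu)},&|\mu|<\kappa\varepsilon,\\ 1,&|\mu|\ge\kappa\varepsilon,\end{cases}
\qquad
\beta^*(\kappa)=\min_{\Delta}\,\sup_{\mu\in\mathbb R}w(\mu)P(\xi+\mu\in\Delta).
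\]
Here $\Delta$ runs over closed intervals and half-lines with $P(\xi\in\Delta)=1-\alpha$. By lower semicontinuity the minimum is attained at some $\Delta^*$. This interval is bounded, since half-lines give the value $1$ and the symmetric interval gives at most $1-\alpha$. For a test $\varphi$ let
\[
\beta(\varphi)=\sup_{F\in\Theta}\limsup_{n\to\infty}E_F(1-\varphi_n).
\]

\begin{theorem}\label{T2}
Let $a=1$ and $\sqrt k/\ln n\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item[\bf (i)] Every invariant test has $\beta(\varphi)\ge\beta^*(\kappa)$. Equality holds for the test that accepts $H_0$ exactly when
\begin{equation}\label{best}
\sqrt k(R_{k,n}-1)\in\Delta^*,\qquad Z_1\le2\ln k,\qquad\Big|\frac1k\sum_{j=1}^kZ_j^2-2\Big|\le k^{-1/4}.
\end{equation}
\item[\bf (ii)] As $\kappa\to\infty$,
\[
-\frac{\ln\beta^*(\kappa)}{\kappa^2}\to\begin{cases}\varepsilon^2/2,&\varepsilon\le\nu,\\ \nu\varepsilon-\nu^2/2,&\varepsilon>\nu.\end{cases}
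\]
In contrast, the test that rejects when $\sqrt k|R_{k,n}-1|>z$, where $P(|\xi|>z)=\alpha$, has $\beta(\varphi)\ge c/\kappa$ for all large $\kappa$, with $c>0$ independent of $\kappa$.
\end{enumerate}
\end{theorem}

A test that is not invariant can also compare the size of the observations with $n$. The advantage of doing so in tail index estimation is noted in \cite{GPZ}. The last result gives the threshold for arbitrary tests.

\begin{theorem}\label{T3}
Let $k\ge1$, $k/n\to0$.
\begin{enumerate}
\item[\bf (i)] If $a<1$, a test consistent on $\Theta$ always exists. If $a\ge1$, it exists if and only if
\[
\begin{array}{ll}
\liminf k/(\ln n)^{1-\varepsilon}>0&\quad\text{for }a=1,\\[2pt]
\liminf k/\ln n>0&\quad\text{for }1<a<3/2,\\[2pt]
k/(\ln n)^{2a-2}\to\infty&\quad\text{for }a\ge3/2.
\end{array}
\]
\item[\bf (ii)] The bound \eqref{env} cannot be omitted. Whatever $a$, $\varepsilon$ and $k=o(n)$ are, no test is consistent on the class of all $F$ that satisfy $M_{a,\varepsilon}$ and have $E\eta_q<\infty$.
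\end{enumerate}
\end{theorem}

Thus the exponent jumps from $0$ to $1$ at the scale of the condition $C$, and at that scale it is determined by the constant $\varepsilon$. Part (ii) with $a=0$ also shows that consistency against all tails not equivalent to $\overline{F_0}$ (compare \cite{Kant2}) is impossible in the sense of Definition \ref{D2}.

Hiding a change of the mean in a rare large value is an idea of Bahadur and Savage \cite{BS}, and its cost for a single bounded distribution is known, see \cite{HT}. Here the mean must be displaced above every threshold at once, within the bound \eqref{env}. Each of our examples is one fixed distribution, which may depend on the sequence $k_n$ and defeats the test along a subsequence of sample sizes.

\section{Auxiliary results and proofs.}

\subsection{Auxiliary results.}

Below $W$ is a standard exponential variable, and $c,C$ are positive constants that may change from line to line. We use two known facts.

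\begin{lemma}\label{L1}
(\cite{HF}, Lemma 3.4.1 and Section 2.2) Given $X_{(n-k)}=q$, the variables $Z_1,\ldots,Z_k$ are distributed as the ordered values of independent copies $Y_1,\ldots,Y_k$ of $\eta_q$. If $k\to\infty$ and $k/n\to0$, then $n\overline F(X_{(n-k)})=k+O_P(\sqrt k)$.
\end{lemma}

\begin{lemma}\label{L2}
(\cite{Esseen}) There is an absolute constant $C$ such that for i.i.d. $Y_i$ and all $x\in\mathbb R$, $h>0$,
\[
P(|Y_1+\ldots+Y_k-x|\le h)\le C\big(k\,E\min\{(Y_1-Y_2)^2/h^2,\,1\}\big)^{-1/2}.
\]
\end{lemma}

Call a nonrandom sequence $q=q_n$ \emph{typical} if $|\Lambda_F(q)-\ln(n/k)|\le1$. By Lemma \ref{L1}, to bound the upper limit of a probability when $k\to\infty$, it suffices to bound the conditional probability along every typical sequence. We write $\overline Y$ for the average of $Y_1,\ldots,Y_k$. For $t>0$ put
\begin{gather*}
S(t)=P(T_1>t),\qquad I(t)=\int_t^\infty S(y)\,dy,\qquad m(t)=I(t)/S(t),\\
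g(t)=e^tS(t),\qquad J(t)=e^tI(t).
\end{gather*}

\begin{lemma}\label{L3}
Let $q$ be large, $s=\Lambda_F(q)$, $t=\Lambda(q)$ and $D_q=s/\delta-t$.
\begin{description}
\item[(i)] Under \eqref{env}, $D_q\ge0$ and $P(\eta_q>D_q+y)\le e^{-\delta y}$ for $y\ge0$. Also $E\eta_q=e^{s-t}J(t)$ is finite and continuous in $q$, so $\Theta=\Theta^+\cup\Theta^-$.
\item[(ii)] If $F\in\Theta^\pm$, then for all large $t$
\begin{equation}\label{St}
S(t)\le e^{-\delta t},\qquad\pm(m(t)-1)\ge\rho(-\ln S(t)).
\end{equation}
Moreover $(\ln J)'=1-1/m$ almost everywhere, so $J$ eventually increases for $F\in\Theta^+$ and decreases for $F\in\Theta^-$.
\item[(iii)] If $J(t)/t^b$ has a finite limit for some $b\ge0$, then $g(t)/t^b$ has the same limit.
\item[(iv)] Each of $B(F_0,F)$, $B(F,F_0)$ with parameter $\varepsilon<1$ implies $M_{0,\varepsilon}$. Under \eqref{env}, each of $C(F_0,F)$, $C(F,F_0)$ with parameter $\varepsilon$ implies $M_{1,\varepsilon'}$ for $\varepsilon'<\delta\varepsilon$.
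\end{description}
\end{lemma}

If $k\to\infty$ and $q$ is typical, then $\Lambda_F(q)\le\ln n$. With $\rho_n=\rho(\ln n)$ and $D=2\delta^{-1}\ln n$ we therefore have, for $F\in\Theta$,
\begin{equation}\label{mom}
|E\eta_q-1|\ge\rho_n,\qquad E(\eta_q-D)_+^r=O(1/n),\quad r=1,2,3.
\end{equation}

The lower bounds for invariant tests rest on the following construction. Let $E^\theta$ and $P^\theta$ refer to the case where $Z_1,\ldots,Z_k$ is an ordered exponential sample with mean $\theta$; under $H_0$ this holds with $\theta=1$. Put $c_0=1+\lim_{s\to\infty}\rho(s)<1/\delta$ and
\[
s_n=\ln\frac{n}{k+\sqrt{k\ln k}},\qquad m_n=1+\rho(s_n).
\]

\begin{proposition}\label{P1}
Suppose that along an infinite set $N$ of sample sizes $k\to\infty$, $\ln k=o(\ln n)$ and $1/2\le\theta_n\le m_n$. Let $0<\ell<1/\delta-c_0$, $L=\ell\ln n$ and $\lambda_n=k(m_n-\theta_n)/L$. Then there are $F\in\Theta^+$ and a subsequence of $N$ along which the following holds.
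\begin{description}
\item[(i)] Uniformly over $q$ with $|n\overline F(q)-k|<\sqrt{k\ln k}$,
\[
P(\eta_q>y)=(1-p)e^{-y/\theta_n}+p,\quad0\le y\le L,\qquad\text{where }kp=(1+o(1))\lambda_n,
\]
\[
E\eta_q\le m_n+O\big(\sqrt{\ln k/k}\big),\qquad E(\eta_q-L\mid\eta_q>L)=O(1).
\]
\item[(ii)] If $\lambda_n$ is bounded, then for any functions $\psi_n(Z_1,\ldots,Z_k)\in[0,1]$,
\[
E_F\psi_n\ge e^{-\lambda_n}E^{\theta_n}\psi_n-o(1).
\]
\end{description}
\end{proposition}

By Lemma \ref{L1}, $q=X_{(n-k)}$ meets the requirement in (i) with probability tending to one.

\subsection{Proof of Lemma \ref{L3}.}

\emph{(i), (ii)} For $q_t=\max\{x:\Lambda(x)=t\}$ we have $S(t)=\overline F(q_t)$ and $m(t)=E\eta_{q_t}$. Hence \eqref{env} gives $S(t)\le e^{-\delta t}$. For any large $q$ and $y\ge0$, $P(\eta_q>y)=e^sS(t+y)$, which gives (i). The second inequality in \eqref{St} is $M_{a,\varepsilon}$ at $q_t$, and the formula for $(\ln J)'$ follows from $I'=-S$.

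\emph{(iii)} As $S$ is monotone, $I(t)-I(t+h)\le hS(t)\le I(t-h)-I(t)$. Multiply by $e^tt^{-b}/h$, let $t\to\infty$ and then $h\to0$.

\emph{(iv)} Given $X_1>q$, the variable $W=\Lambda_F(X_1)-s$ is standard exponential. The four conditions yield, in the order listed,
\[
\eta_q\ge\frac W{1-\varepsilon},\qquad\eta_q\le(1-\varepsilon)W,
\]
\[
\eta_q\ge W+\varepsilon\ln(1+W/t),\qquad\eta_q\le W-\varepsilon\ln(1+W/s).
\]
Take expectations, and use $E\ln(1+W/t)\sim1/t$ and $t\le s/\delta$. $\blacksquare$

\subsection{Proof of Proposition \ref{P1}.}\label{constr}

Let $S$ be positive, continuous and nonincreasing on $[0,\infty)$, with $S(0)=1$ and $S(\infty)=0$. Then $\overline F=S\circ\Lambda$ defines a continuous $F$ for which $T_1$ has the tail $S$ and $E\eta_q=m(\Lambda(q))$. So it is enough to construct $S$ satisfying \eqref{St}. We build $S$ and a function $I$ with $I'=-S$ from left to right. Writing $s=-\ln S(t)$ and $m=I/S$, we keep
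\begin{equation}\label{keep}
m\ge1+\rho(s),\qquad t\le s/\delta.
\end{equation}

Two kinds of pieces will be used repeatedly. On a \emph{flat arc} $S$ is constant, so $m'=-1$. A \emph{regular arc} starts at a point where $m=1+\rho(s)$ and is defined by
\begin{equation}\label{arc}
dt/ds=1+\rho(s)-\rho'(s).
\end{equation}
Since $\frac{d}{ds}[(1+\rho(s))e^{-s}]=-e^{-s}\,dt/ds$, the equality $m=1+\rho(s)$ persists along it. If the arc is continued indefinitely, $t/s\to c_0$. Choose $s_0>0$ so that the right side of \eqref{arc} is less than $1/\delta$ for $s\ge s_0$. Regular arcs then preserve \eqref{keep}.

Put $S(t)=e^{-t}$ for $t\le s_0$ and $I(s_0)=(1+\rho(s_0))e^{-s_0}$, and start a regular arc. We interrupt it by infinitely many insertions, placed ever farther out. Each ends at a point where $m=1+\rho(s)$, and a new regular arc starts there. As $I$ decreases and equals $(1+\rho(s))e^{-s}$ on regular arcs, $I(\infty)=0$. Thus indeed $I(t)=\int_t^\infty S$ for $t\ge s_0$.

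For the $j$th insertion, follow the current regular arc to the point $t=u$ at which $s=s_n$. As $n\to\infty$ in $N$, we have $s_n\sim\ln n$ and $u\sim c_0\ln n$. So we can choose $n=n_j>n_{j-1}$ in $N$ with
\begin{equation}\label{room}
u+L+1+\rho(s_n)\le s_n/\delta.
\end{equation}
Write $\theta=\theta_n$, define $p_0\in[0,1)$ by $p_0(L+1)=(1-p_0)(m_n-\theta)(1-e^{-(L+1)/\theta})$, and put
\[
S(u+y)=S(u)\big((1-p_0)e^{-y/\theta}+p_0\big),\qquad0\le y\le L+1.
\]
Since $I(u)=m_nS(u)$, integration gives
\[
\frac{I(u+y)-m_nS(u+y)}{S(u)}=(1-p_0)(m_n-\theta)(1-e^{-y/\theta})-p_0y.
\]
The right side is concave and vanishes at $y=0$ and $y=L+1$. Hence $m\ge m_n\ge1+\rho(s)$ on this piece, and $m=m_n$ at its end. A flat arc of length at most $\rho(s_n)$ brings $m$ down to $1+\rho(s)$ and completes the insertion. By \eqref{room}, $t\le s/\delta$ throughout. So $F\in\Theta^+$.

\emph{(i)} For $n=n_j$ and $q$ as stated, $r=\overline F(q)/S(u)$ lies between $1-2\sqrt{\ln k/k}$ and $1$. Since $p_0\to0$ and $\theta$ is bounded, $u<\Lambda(q)\le u+1$ for large $j$. The formula for the tail of $\eta_q$ follows, with $p=p_0/r$. Next, $E\eta_q\le I(u)/\overline F(q)=m_n/r$. Finally, $t'=\Lambda(q)+L$ lies in $[u+L,u+L+1]$, so
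\[
I(t')\le S(t')+m_nS(u+L+1)\le(1+m_n)S(t').
\]

\emph{(ii)} On $[0,L]^k$ the joint density of $Y_1,\ldots,Y_k$ is $(1-p)^k=e^{-\lambda_n}+o(1)$ times that of an exponential sample with mean $\theta$. Such a sample leaves $[0,L]^k$ with probability at most $ke^{-L/\theta}\to0$. It remains to apply Lemma \ref{L1}. $\blacksquare$

\subsection{Proof of Theorem \ref{T1}.}

We begin with (i). The limit law under $H_0$ shows that (a) implies (b). Condition (c) says that $k\rho_n^2\to\infty$ and $k\rho_n/\ln n\to\infty$.

Suppose that (c) holds and (a) fails for some $F\in\Theta$. Then for some $A\ge1$ and some typical $q$, along a subsequence,
\begin{equation}\label{contr}
P(\sqrt k\,|\overline Y-1|\le A)\ge c.
\end{equation}
Lemma \ref{L2} with $h=A\sqrt k$ gives $E\min\{(Y_1-Y_2)^2,k\}=O(1)$. Also $P(Y_2\le3)\ge1/2$ for large $n$: otherwise, the $Y_i$ being nonnegative, $\overline Y\ge5/4$ with probability tending to one. Restricting the expectation to $\{Y_2\le3\}$, we get $E\min\{(Y_1-3)_+^2,k\}=O(1)$, and so $E\min\{Y_1^2,k\}=O(1)$.

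Thus $Y_i'=\min(Y_i,\sqrt k)$ has bounded variance, and $P(Y_1>\sqrt k)=O(1/k)$. By \eqref{mom},
\[
E(Y_1-Y_1')\le D\,P(Y_1>\sqrt k)+E(Y_1-D)_+=O(\ln n/k).
\]
Chebyshev's inequality for the $Y_i'$ and Markov's inequality for the $Y_i-Y_i'$ now give
\[
\overline Y-EY_1=O_P(k^{-1/2}+\ln n/k)=o_P(\rho_n).
\]
Since $|EY_1-1|\ge\rho_n$ and $\sqrt k\rho_n\to\infty$, this contradicts \eqref{contr}. Hence (c) implies (a).

Suppose that (c) fails. Along some infinite set $N$, either $k\rho_n^2$ or $k\rho_n/\ln n$ is bounded. In particular, $\ln k=o(\ln n)$ there. Apply Proposition \ref{P1} with $\theta_n=m_n$ in the first case and $\theta_n=1$ in the second. In both cases $\lambda_n$ and $k(\theta_n-1)^2$ are bounded. If an invariant test were consistent, part (ii) of the proposition would give $E^{\theta_n}(1-\varphi_n)\to0$ along a subsequence. By the Cauchy--Schwarz inequality,
\[
\big(E^1(1-\varphi_n)\big)^2\le\Big(1+\frac{(\theta_n-1)^2}{2\theta_n-1}\Big)^kE^{\theta_n}(1-\varphi_n)\to0,
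\]
the first factor being $E^{\theta_n}(dP^1/dP^{\theta_n})^2$. This contradicts $\alpha<1$, so (b) implies (c).

We turn to (ii). Let $F\in\Theta^+$ and let $q$ be typical. From $y^2\le2Dy+(y-D)_+^2$ and \eqref{mom} we get $\operatorname{Var}Y_1\le C\ln n\cdot EY_1$. Therefore
\[
P\Big(\overline Y-1<\frac{EY_1-1}2\Big)\le\frac{C\ln n\cdot EY_1}{k(EY_1-1)^2}\le\frac{C\ln n}{k\rho_n^2},
\]
which proves sufficiency.

Now let $k\rho_n^2/\ln n$ be bounded along an infinite set $N$. Thinning $N$, we may assume that $k/\ln n$ either is bounded or tends to infinity. Take $F$ from Proposition \ref{P1} with $\theta_n=1/2$. In the first case $\lambda_n$ is bounded and $P^{1/2}(R_{k,n}<1)\to1$, so $\limsup P(R_{k,n}<1)>0$.

In the second case use part (i) of the proposition. The mean $EY_1$ is bounded and $p\ge c/\ln n$, so
\[
\sigma^2=\operatorname{Var}Y_1\ge pL^2-(EY_1)^2\ge c\ln n.
\]
By \eqref{mom}, $EY_1^3\le4D^2EY_1+4E(Y_1-D)_+^3=O(\ln^2n)$. The Berry--Esseen theorem gives
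\[
P(\overline Y<1)=P(\xi<-x_n)+O\big(\sqrt{\ln n/k}\big),
\]
where
\[
x_n=\frac{\sqrt k(EY_1-1)}{\sigma}\le C\,\frac{\sqrt k\rho_n+\sqrt{\ln k}}{\sqrt{\ln n}}.
\]
The last expression is bounded, so again $\limsup P(R_{k,n}<1)>0$. It tends to zero if $k\rho_n^2/\ln n\to0$, which gives the final assertion. $\blacksquare$

\subsection{Proof of Theorem \ref{T2}.}

We first prove the lower bound in (i). The laws $P^\theta$ form a one-parameter exponential family with the continuous sufficient statistic $R_{k,n}$. In such a family, for every test there is a test that accepts on an interval of values of the sufficient statistic, has the same size at $\theta=1$, and has at least the same power at every $\theta$ (\cite{Ferguson}, Section 5.3). Let $\Delta_n$ be this interval for $\varphi_n$, written in terms of $\sqrt k(R_{k,n}-1)$. Along some infinite set $N$ its endpoints converge in $[-\infty,\infty]$ to those of an interval $\Delta$ with $P(\xi\in\Delta)\ge1-\alpha$. Consequently
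\begin{equation}\label{lim}
\liminf_{n\in N}E^{\theta_n}(1-\varphi_n)\ge P(\xi+\mu\in\Delta)\quad\text{if }\sqrt k(\theta_n-1)\to\mu.
\end{equation}
It suffices to show that $\beta(\varphi)\ge w(\mu)P(\xi+\mu\in\Delta)$ for every $\mu$.

For $|\mu|<\kappa\varepsilon$ apply Proposition \ref{P1} with $\theta_n=1+\mu/\sqrt k$. Then
\begin{equation}\label{lam}
\lambda_n\to\kappa(\kappa\varepsilon-\mu)/\ell.
\end{equation}
Combining part (ii) of the proposition with \eqref{lim}, and letting $\ell$ increase to $1/\delta-1=1/\nu$, we obtain the claim.

For $|\mu|>\kappa\varepsilon$ put $\varepsilon'=\mu/\kappa$. Choose $n_j\in N$ so that $\tau_j=\ln(n_j/(2k_{n_j}))$ satisfy $\tau_1>|\varepsilon'|$ and $\tau_{j+1}\ge2\tau_j$. Let $Q$ be continuous with $Q(0)=0$, $Q'=1$ on $(0,\tau_1)$ and $Q'=1+\varepsilon'/\tau_j$ on $(\tau_j,\tau_{j+1})$. Let $S$ be the tail of $Q(W)$ and $\overline F=S\circ\Lambda$. Then $Q(s)\sim s$, and for large $s$
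\[
|m(Q(s))-1|=\int_0^\infty|Q'(s+y)-1|e^{-y}\,dy\ge E\frac{|\varepsilon'|}{s+W}\ge\frac{|\varepsilon'|}{s+1}\ge\frac\varepsilon s.
\]
So $F\in\Theta$. For $n=n_j$, the $k+1$ largest of $n$ copies of $W$ lie in $(\tau_j,2\tau_j)$ with probability tending to one. Hence the law of $(Z_1,\ldots,Z_k)$ is within $o(1)$ in total variation of $P^{1+\varepsilon'/\tau_j}$, and \eqref{lim} gives the claim. The values $\mu=\pm\kappa\varepsilon$ follow by continuity from $|\mu|>\kappa\varepsilon$.

Now consider the test \eqref{best}. Under $H_0$ its last two conditions hold with probability tending to one, so its level tends to $\alpha$. Let $F\in\Theta$ and let $q$ be typical, so that $s=\Lambda_F(q)\sim\ln n$. Take a subsequence along which the conditional acceptance probability tends to some $\beta>0$. We pass to further subsequences when needed.

Let $p=P(\eta_q>2\ln k)$, and let $\eta^*$ have the law of $\eta_q$ given $\eta_q\le2\ln k$. The acceptance probability equals $(1-p)^k$ times the probability that a sample from $\eta^*$ meets the first and third conditions of \eqref{best}. Hence we may assume $kp\to\lambda<\infty$. The empirical second moment of this sample has variance $O(\ln^4k/k)$, so the third condition forces $E(\eta^*)^2\to2$. As $\Delta^*$ is bounded, the first condition and Chebyshev's inequality then show that $\sqrt k(E\eta^*-1)$ is bounded. Let it tend to $\mu$. Now $\operatorname{Var}\eta^*\to1$ and $\eta^*\le2\ln k=o(\sqrt k)$, so by the Lindeberg theorem
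\[
\beta\le e^{-\lambda}P(\xi+\mu\in\Delta^*).
\]

It remains to check that $e^{-\lambda}\le w(\mu)$. If $F\in\Theta^-$, then $E\eta^*\le E\eta_q\le1-\varepsilon/s$. So $\mu\le-\kappa\varepsilon$ and $w(\mu)=1$. If $F\in\Theta^+$, then $J$ is bounded away from zero, and Lemma \ref{L3} (i) gives, with $t=\Lambda(q)$,
\[
ce^{s-t}\le E\eta_q\le D_q+1/\delta=O(s).
\]
Thus $t\ge s-O(\ln s)$, and $D'=D_q+\delta^{-1}\ln k\le(1/\nu+o(1))\ln n$. By the same lemma,
\[
1+\frac\varepsilon s\le E\eta_q\le E\eta^*+pD'+E(\eta_q-D')_+\le E\eta^*+pD'+\frac1{\delta k}.
\]
Subtracting $1$ and multiplying by $\sqrt k$, we get $\kappa\varepsilon\le\mu+\lambda/(\nu\kappa)$ in the limit. This proves (i).

To prove (ii), note that $P(\xi+\mu\in\Delta)=E[e^{\mu\xi-\mu^2/2};\,\xi\in\Delta]$. For every admissible $\Delta$ this is at least $ce^{-\mu^2/2-C|\mu|}$, with $c,C$ depending only on $\alpha$. For $\Delta=[-z,z]$ it is at most $e^{-\mu^2/2+z|\mu|}$. Substituting $\mu=\kappa x$, we find
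\[
-\kappa^{-2}\ln\beta^*(\kappa)\to\min_{|x|\le\varepsilon}\big(x^2/2+\nu(\varepsilon-x)\big),
\]
which is the stated value.

Finally, apply Proposition \ref{P1} with $\ell=1/(2\nu)$ and $\theta_n=1+\mu/\sqrt k$, where $\mu=\kappa\varepsilon-\kappa^3/\ell$. As in \eqref{lam}, $\lambda_n\to\lambda=\kappa^4/\ell^2$. By part (i) of the proposition, the number of $Y_i$ exceeding $L$ converges in law to a Poisson variable $\Pi$ with mean $\lambda$, and each of them is $L+O_P(1)$. The remaining $Y_i$ are exponential with mean $\theta_n$, conditioned on an event of probability $1-o(1/k)$. Hence along the subsequence
\[
\sqrt k(R_{k,n}-1)\xrightarrow{d}\xi+\mu+\ell\,\Pi/\kappa,
\]
with $\xi$ and $\Pi$ independent. By the Berry--Esseen theorem for $\Pi$, the distribution function of this limit differs from that of $N(\kappa\varepsilon,1+\kappa^2)$ by $O(\lambda^{-1/2})=O(\kappa^{-2})$. The latter law gives $[-z,z]$ a probability of order $1/\kappa$. $\blacksquare$

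\subsection{Proof of Theorem \ref{T3}.}

We start with sufficiency in (i). Put $t_n=\ln(n/k)$, and accept $H_0$ exactly when
\[
|T_{(n)}-\ln n|<A,\qquad\sqrt k\,|T_{(n-k)}-t_n|<A,\qquad R_{k,n}<A.
\]
Under $H_0$ the $T_i$ are standard exponential. So $ER_{k,n}=1$, $T_{(n)}-\ln n$ is tight, and $T_{(n-k)}$ has variance at most $1/k$ and mean within $1/k$ of $t_n$. Hence the level is at most $\alpha$ for a large constant $A$.

Suppose that for some $F\in\Theta$ the acceptance probability is at least $c$ along a subsequence, to which we now restrict $n$. Put $u=t_n+A$ and $v=\ln n+A$. The first condition gives $(1-S(v))^n\ge c$ and $nS(\ln n-A)\ge c$, whence
\begin{equation}\label{e1}
g(v)\le C,\qquad g(\ln n-A)\ge c.
\end{equation}
By the second condition, at most $k$ of the $T_i$ exceed $t_n+A/\sqrt k$, and more than $k$ exceed $t_n-A/\sqrt k$. Chebyshev's inequality for these binomial counts gives
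\begin{equation}\label{e2}
g(t_n+A/\sqrt k)\le1+C/\sqrt k,\qquad g(t_n-A/\sqrt k)\ge1-C/\sqrt k.
\end{equation}
On acceptance $T_{(n-k)}\le u$, so $U=\sum_{i=1}^n(\min(T_i,v)-u)_+\le kR_{k,n}<Ak$. The summands lie in $[0,\ln k]$, so $\operatorname{Var}U\le k\,EU$. Chebyshev's inequality yields $EU=n\int_u^vS=O(k)$. By \eqref{St} and \eqref{e1},
\[
I(v)\le\delta^{-1}S(v)\ln n+\int_{\delta^{-1}\ln n}^\infty e^{-\delta t}\,dt=O(\ln n/n).
\]
Adding the two bounds, we obtain
\begin{equation}\label{e3}
J(u)\le C(1+\ln n/k).
\end{equation}
By Lemma \ref{L3} (ii), $J$ has a limit $J_\infty\in[0,\infty]$.

Let $J_\infty<\infty$. Then $g\to J_\infty$ by Lemma \ref{L3} (iii), and $J_\infty>0$ by \eqref{e1}. So $m=J/g\to1$ and $-\ln S(t)\sim t$. By Lemma \ref{L3} (ii), $(\ln J)'$ eventually has constant sign and modulus at least $\varepsilon t^{-a}/2$. This forces $a>1$ and $|J(t)-J_\infty|\ge ct^{1-a}$. For $a>1$ the assumption on $k$ implies $\sqrt k(\ln n)^{1-a}\to\infty$. In particular $k\to\infty$, and \eqref{e2} gives $J_\infty=1$. Then $g\le J\le1-ct^{1-a}$ for $F\in\Theta^+$, and $g\ge J\ge1+ct^{1-a}$ for $F\in\Theta^-$. Either inequality contradicts \eqref{e2}.

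Let $J_\infty=\infty$, so that $F\in\Theta^+$. Since $u\to\infty$, \eqref{e3} gives $k=o(\ln n)$. Hence $u\sim\ln n$, and the assumption on $k$ leaves only $a\le1$. For large $t$ we have $m(t)\ge1+\rho(t)$. Indeed, this follows from \eqref{st} below if $g(t)\ge1$, and from $m=J/g\ge J$ otherwise:
\begin{equation}\label{st}
g(t)\ge1\ \Longrightarrow\ -\ln S(t)\le t\ \Longrightarrow\ m(t)-1\ge\rho(-\ln S(t))\ge\rho(t).
\end{equation}
Therefore $(\ln J)'\ge\varepsilon/(t^a+\varepsilon)$. If $a<1$, then $J$ grows faster than any power, contrary to \eqref{e3}. If $a=1$, then $J(t)/(t+\varepsilon)^\varepsilon$ is eventually nondecreasing. By \eqref{e3} and the assumption on $k$ it is bounded at the points $u$, so it has a finite positive limit. Lemma \ref{L3} (iii) now gives $g\to\infty$, contrary to \eqref{e1}. Sufficiency is proved.

Next we prove (ii), using the scheme of Section \ref{constr} with different insertions. They will end with $s\le t$, so this inequality holds on all regular arcs. At step $j$ choose a large $n=n_j$ and put
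\[
u=\ln(n/k)-j,\qquad v=\ln n+j.
\]
Follow the current regular arc up to $t=u-1$. On $[u-1,u]$ let $s$ increase linearly to the value $u$, and on $[u,v]$ put $s=t$. On both pieces $ds/dt\ge1$ and $m'=m\,ds/dt-1$. So $m$ increases and stays at least $1+\rho(s)$. Finish with a flat arc that brings $m$ down to $1+\rho(v)$. Its length is at most
\begin{equation}\label{len}
m(v)\le e^vI(u-1)=e^{2j+1}k\,J(u-1).
\end{equation}

The resulting $F$ satisfies $M_{a,\varepsilon}$, has $E\eta_q<\infty$, and coincides with $F_0$ wherever $u\le\Lambda\le v$. Generate samples from $F$ and $F_0$ by the quantile transform of the same variables $1-e^{-W_i}$. For $n=n_j$, the $k+1$ largest $W_i$ lie in $(u,v)$ with probability tending to one as $j\to\infty$. On this event the $k+1$ largest observations of the two samples are identical. Hence $E_F\varphi_{n_j}-E_{F_0}\varphi_{n_j}\to0$ for every test, which proves (ii).

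The same construction gives necessity in (i) for $1\le a<3/2$. On a regular arc $J=(1+\rho(s))e^{t-s}$. By \eqref{arc}, $J(u-1)\le C_j(\ln n)^\varepsilon$ if $a=1$, and $J(u-1)\le C_j$ if $a>1$, where $C_j$ depends only on the earlier steps. If the condition of the theorem fails, we can therefore choose $n_j$ so that the right side of \eqref{len} is at most $(1/\delta-1)v$. Then $t\le s/\delta$ on the flat arc. On $[u-1,v]$ this inequality is preserved because $ds/dt\ge1$. So $F\in\Theta^+$.

Finally, let $a\ge3/2$ and $k\le K(\ln n)^{2a-2}$ along a subsequence. Take $S(t)=e^{-t}(1-bt^{1-a})$ for large $t$, with $b=2\varepsilon/(a-1)$, and $\overline F=S\circ\Lambda$. Then
\[
m(t)-1=\frac{b\,\big(t^{1-a}-E(t+W)^{1-a}\big)}{1-bt^{1-a}}\sim2\varepsilon t^{-a},
\]
so $F\in\Theta^+$. Also $dF/dF_0=1+O(\Lambda^{1-a})$ in the tail. Define $u$ by $ne^{-u}=2K(\ln n)^{2a-2}$, and replace every $X_i$ with $T_i\le u$ by one dummy value. Under both $F$ and $F_0$ this leaves the $k+1$ largest observations intact with probability tending to one. The $\chi^2$-divergence of the law of one modified observation under $F_0$ from its law under $F$ is $O(e^{-u}u^{2-2a})=O(1/n)$. So the likelihood ratio of the modified samples has bounded second moment under $F$. By the Cauchy--Schwarz inequality, $E_F(1-\varphi_n)\to0$ would imply $E_{F_0}(1-\varphi_n)\to0$ along the subsequence, which is impossible for $\alpha<1$. $\blacksquare$

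\end{document}
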